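# Trap Elimination Without Collapsing: Transfinite Running Times and Undecidable Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

FRET (Kolobov et al. 2011) is a heuristic search scheme for generalized stochastic shortest path MDPs. It alternates Bellman backups with an operator that lowers the value of each trap to that of its best exit. Later implementations also collapse traps, which changes the MDP. We determine what can be achieved without collapsing, assuming exact arithmetic, a monotone heuristic and a proper policy at every state.

FRET as originally specified can converge to a wrong value. If it is restarted from every limit, its worst-case number of rounds on $n$ non-goal states is exactly the ordinal $\omega^n$. Whether it converges to the optimal value without restarts is undecidable, even for goal-probability problems whose only cycles are self-loops. On the instances where it stops, its running time has no computable bound.

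Stronger operators do not remove the difficulty. On a family with $3k$ states, every method that keeps the value function monotone, and in each step lowers only states reachable under one greedy policy, needs $\omega^k$ steps. If a step may revise the states of all greedy policies jointly, a sequence of $n$ steps always exists.

## Introduction

Heuristic search solves an MDP by lowering an optimistic value function on the states that greedy policies can reach. Cycles of 0-reward actions obstruct this process, because the states on such a cycle can justify each other's inflated values. Kolobov, Mausam, Weld, and Geffner (2011) addressed the problem with FRET (Find, Revise, Eliminate Traps). Whenever Bellman backups reach a fixed point, FRET looks for *traps*, the goal-free regions that no greedy action leaves, and lowers each to the Q-value of its best exit. Their Theorem 2 asserts convergence to the optimal value function on all generalized stochastic shortest path (GSSP) MDPs.

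That algorithm modifies only values. Its authors mention merging the states of a trap as an optimization, although their proof outline appeals to it. Later work *collapses* traps: it merges their states and permanently removes their internal actions (Brázdil et al. 2014; Steinmetz, Hoffmann, and Buffet 2016). The value-only operator nevertheless remains in use. Under the name *deflating* it is a basic tool for stochastic games, where collapsing is unsound (Kelmendi et al. 2018).

The closest earlier result is due to Meggendorfer and Weininger (2024, Appendix D.2). They showed that a simulation-guided algorithm based on deflating can fail to terminate on a chain of end components, and they repaired its guidance rule. It is therefore known that greedy search and deflating can interact badly, and our opening counterexample is of that kind. We ask how severe the failure is, whether the instances that cause it can be recognized, and whether another operator would avoid it. To our knowledge these questions have not been answered. Our contributions are as follows.

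- We show that FRET, continued through its limits, reaches the optimal value of the start state within $\omega^n$ rounds, and we give an MDP that needs exactly that many. With a numerical tolerance for ties, it can still need exponentially many rounds on a problem that is easy after collapsing.
- We show that FRET simulates two-counter machines. Consequently, no decidable condition describes the instances on which it converges to the optimal value.
- We prove lower bounds for arbitrary operators that lower values and preserve monotonicity. No replacement for trap elimination that stays within the greedy graph makes FRET converge. Any method that revises one greedy policy's states per step needs $\omega^k$ steps on an MDP with $3k$ states.
- We show that these bounds do not extend to all methods confined to the greedy graph. For that class, the shortest sequence of revisions has worst-case length exactly $n$.

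The upper bounds assume a monotone heuristic and a proper policy at every state. None of the non-convergence results applies to implementations that collapse traps.

Two general ideas are borrowed. Backman and Huynh (2018) used ordinals to measure a non-terminating algorithm, obtaining $\omega^{\Theta(m)}$ for Ford–Fulkerson on $m$ arcs. Embedding a computation in an optimization algorithm has precedents for the simplex method (Disser and Skutella 2015) and finite-horizon value iteration (Balaji et al. 2019).

## Background

**GSSP MDPs.** An MDP has finitely many states and actions, transition probabilities $\mathcal T(s,a,s')$, rewards $\mathcal R(s,a)$, absorbing 0-reward goal states, and a start state $s_0$. We write $n$ for the number of non-goal states. A policy is *proper* at $s$ if it reaches a goal from $s$ with probability 1. A GSSP has a policy proper at $s_0$, and every policy collects a finite expected sum of positive rewards from every reachable state.

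We assume throughout that every state is reachable from $s_0$ and has a proper policy. The best value $V^*$ of a proper policy is then finite and satisfies $V^*=\mathscr BV^*$ (Kolobov et al. 2011; Guillot and Stauffer 2017), where

$$Q^V(s,a)=\mathcal R(s,a)+\sum_{s'}\mathcal T(s,a,s')V(s'),\qquad \mathscr BV(s)=\max_a Q^V(s,a).$$

A *backup* at $s$ replaces $V(s)$ by $\mathscr BV(s)$. Value functions always agree with $V^*$ at goals.

**Monotone Value Functions.** The *slack* of action $a$ at $s$ is $V(s)-Q^V(s,a)$. We call $V$ *monotone* if no slack is negative. Iterating these inequalities along a proper policy shows that a monotone $V$ is admissible, that is, $V\ge V^*$. Backups and decreasing limits preserve monotonicity.

**MAXPROB MDPs.** Our examples maximize the probability of ending in a terminal state $\top$ rather than a terminal state $\bot$. They are GSSPs in which both terminals are goals and an action's reward is its probability of entering $\top$. Equivalently, we omit rewards and fix $V(\top)=1$ and $V(\bot)=0$. We use three abbreviations:

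- *Lottery $v$* leads to $\top$ with probability $v$ and to $\bot$ otherwise.
- The action *wait* leaves the state unchanged.
- The *trivial heuristic* assigns 1 to every non-terminal state.

The trivial heuristic is monotone. Our examples have no dead end other than $\bot$, so on them it coincides with the heuristic in the experiments of Kolobov et al.

**FRET.** An action is *greedy* at $s$ if it maximizes $Q^V(s,\cdot)$. The *greedy graph* $G^V$ consists of the states and transitions reachable from $s_0$ by greedy actions. A *trap* is a strongly connected component of $G^V$ with no goal and no outgoing edge. A *round* of FRET has two parts.

1. *Find-and-Revise* (Bonet and Geffner 2003) applies backups, passing to a limit if necessary, until $V=\mathscr BV$ on $G^V$. We allow backups at any states, in any order.
2. *Eliminate-Traps* simultaneously lowers every trap $C$ to the largest Q-value of an action in $C$ that may leave $C$. If there is no trap, FRET stops.

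Under our assumptions this is Algorithm 1 of Kolobov et al., and "FRET" below always refers to it. Every trap in our examples is a single state. Merging states would therefore make no difference unless the internal actions were removed as well.

## Descents and Traps

We need to describe runs that continue past a limit, including runs of algorithms other than FRET.

**Definition** A *descent* is a non-increasing sequence $(V_\alpha)$ of monotone value functions, indexed by ordinals, with $V_\lambda=\inf_{\alpha<\lambda}V_\alpha$ at each limit ordinal $\lambda$. Its *steps* are the passages from $V_\alpha$ to $V_{\alpha+1}$. Its *closure time* is the least $\alpha$ with $V_\alpha(s_0)=V^*(s_0)$.

Ordinary convergence at $s_0$ means closure time at most $\omega$. Closure time $\omega^2$ means that the algorithm must be run to its limit and restarted infinitely often.

**Definition** An *end component* (de Alfaro 1997) is a nonempty set of non-goal states, each with a nonempty set of actions, such that these actions stay in the set and make it strongly connected. It is *free* if all these actions have reward 0. The *blocks* are the maximal free end components, together with the singletons of the remaining non-goal states. The actions of the maximal free end components are *inner*, and all other actions are *outer*.

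The blocks partition the non-goal states. Part (b) of the next lemma adapts the argument for Lemma 1 of Kolobov et al.

**Lemma 1.** *Let $V$ be monotone.*

*(a) $V$ is constant on each block, and inner actions have zero slack.*

*(b) An end component whose actions all have zero slack is free.*

*(c) Suppose $V=\mathscr BV$ on $G^V$. Then each trap is a block. Eliminating any set of traps strictly lowers their values and preserves monotonicity. If there is no trap, then $V(s_0)=V^*(s_0)$.*

*Proof.* (a) Let $s$ minimize $V$ in a free end component. Since $V(s)$ is at least the average value of its successors under each of the component's actions, these successors are minimizers too. Strong connectivity gives the claim.

(b) Choose uniformly among the component's actions. The resulting chain is irreducible, so it uses every action with positive frequency. By the GSSP condition, none has positive reward. Averaging the zero-slack equations over the stationary distribution shows that the mean reward is 0. Hence all the rewards are 0.

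(c) Greedy actions in $G^V$ have zero slack, so by (b) a trap lies in one block. By (a), inner actions are greedy, so the trap is the whole block.

Some action may leave the trap, because a proper policy exists. No such action is greedy, so the new value $q$ is smaller than the old one. After the update, these actions have Q-values at most $q$. Actions that stay in the trap keep their slack, and slacks at unchanged states cannot decrease.

If there is no trap, every state of $G^V$ has a greedy path to a goal. Choosing the first action of a shortest such path gives a policy proper at $s_0$. Its actions have zero slack, so its value is $V(s_0)$. Thus $V(s_0)\le V^*(s_0)$, and admissibility gives equality. $\square$

The rounds of FRET therefore form a descent. We continue it through limit ordinals until FRET stops.

## The Running Time of FRET

**Example.** Let $R_n$ be the gambler's ruin problem with an option to wait. Its non-terminal states are $1,\dots,n$, position $0$ is $\bot$, and position $n+1$ is $\top$. The start state is 1. In state $i$ the agent may wait or *bet*, which leads to $i-1$ or $i+1$ with equal probability. Thus $V^*(1)=1/(n+1)$.

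Because every state can wait, a monotone $V$ satisfies $V=\mathscr BV$, and Find-and-Revise does nothing. Let

$$\sigma_i=V(i)-\tfrac12\big(V(i-1)+V(i+1)\big).$$

Betting at $i$ is greedy exactly when $\sigma_i=0$. If $k$ is the least index with $\sigma_k>0$, then $G^V$ ends at $k$ and its only trap is $\{k\}$. Eliminating it adds $\sigma_k/2$ to each of $\sigma_{k-1}$ and $\sigma_{k+1}$, where these exist, and resets $\sigma_k$ to 0.

Starting from the trivial heuristic with $n\ge3$, FRET therefore alternates between states 1 and 2 forever. The value of the start state runs through $\frac12,\frac38,\frac{11}{32},\dots$ and tends to $\frac13$. This contradicts the convergence theorem for the algorithm as specified. State 3 enters the greedy graph only in the limit.

Let $R'_n$ be the same MDP, except that betting in state 1 stays there with probability $\frac12$ and moves to each neighbor with probability $\frac14$. Eliminating $\{1\}$ then halves $\sigma_1$.

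**Theorem 2.** *From the trivial heuristic, FRET has closure time exactly $\omega^{n-1}$ on $R_n$ and exactly $\omega^n$ on $R'_n$.*

*Proof.* Put $e=0$ for $R_n$ and $e=1$ for $R'_n$. We prove the following claim by induction on $k$. If $k$ is the least index with $\sigma_k>0$ at stage $\alpha$, then the first later stage with $\sigma_1=\dots=\sigma_k=0$ is $\alpha+\omega^{k-1+e}$. Note that until that stage only states $1,\dots,k$ are lowered.

For $k=1$, the slack $\sigma_1$ vanishes after one round in $R_n$ and after $\omega$ rounds in $R'_n$.

For $k>1$, one round lowers $k$, after which $k-1$ is the least index with positive slack. By induction, $\sigma_1,\dots,\sigma_{k-1}$ first vanish together $\omega^{k-2+e}$ rounds later. Those rounds lower $k-1$ but not $k$, so $\sigma_k$ is positive again. We are back in the initial situation, and the $k$ slacks have not yet been zero together.

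This cycle repeats $\omega$ times, which takes $(1+\omega^{k-2+e})\cdot\omega=\omega^{k-1+e}$ rounds. Each of the $k$ slacks is zero at some point in every cycle, so by continuity all are zero at the limit. This proves the claim.

Initially $\sigma_1>0$. When $\sigma_1,\dots,\sigma_k$ first vanish together and $k<n$, state $k$ has been lowered and state $k+1$ has not, so $\sigma_{k+1}>0$. Hence all slacks first vanish at stage

$$\omega^e+\omega^{1+e}+\dots+\omega^{n-1+e}=\omega^{n-1+e}.$$

Finally, $V(1)-V^*(1)=\sum_i g_i\sigma_i$, where $g_i>0$ is the expected number of visits to $i$ by the simple random walk from 1. So $V(1)=V^*(1)$ exactly when all slacks vanish. $\square$

We next show that no instance is worse. The argument uses just one property of FRET.

**Definition** A step from $V$ to $V'$ is *full* if every block whose value changes has an outer action $(s,a)$ with $V'(s)\le Q^V(s,a)$.

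Every round of FRET is full. A state lowered by a backup has no inner action, by Lemma 1(a), and an action that may leave a trap is outer. So the first operation of the round that lowers a block sets it to the current Q-value of an outer action, which is at most that action's Q-value at the start of the round.

**Lemma 3.** *Let $V$ be monotone, and let $\mathcal C$ be a set of blocks, each having an outer action with zero slack under $V$. If $V'\le V$ is monotone and agrees with $V$ outside these blocks, then $V'=V$.*

*Proof.* Suppose that $d=V-V'$ has a positive maximum, attained on the set $D$. By Lemma 1(a), $D$ is a union of blocks in $\mathcal C$. If $s\in D$ and $a$ has zero slack under $V$, monotonicity of $V'$ gives

$$d(s)\le\sum_{s'}\mathcal T(s,a,s')\,d(s').$$

All successors of $a$ therefore lie in $D$.

Every state of $D$ has a zero-slack action. Take a strongly connected component with no outgoing edge in the graph that these actions form on $D$. It is an end component, and it is free by Lemma 1(b), so all its actions are inner. However, it is closed under inner actions. It thus contains a whole block of $\mathcal C$, along with that block's zero-slack outer action. This is a contradiction. $\square$

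**Lemma 4.** *If each of the first $\omega^n$ steps of a descent is full and changes some value, then $V_{\omega^n}=V^*$.*

*Proof.* For a limit ordinal $\lambda\le\omega^n$, let $\mathcal C(\lambda)$ be the set of blocks lowered at stages unbounded below $\lambda$. For each such block, one outer action $(s,a)$ witnesses fullness at unboundedly many stages $\alpha<\lambda$. Its slack at these stages is at most $V_\alpha(s)-V_\lambda(s)$, which tends to 0. Hence Lemma 3 applies to $V_\lambda$ and $\mathcal C(\lambda)$.

We claim that $|\mathcal C(\lambda)|\ge j$ whenever $\lambda=\alpha+\omega^j$ with $j\ge1$. For $j=1$ this is the pigeonhole principle.

Let $\lambda=\alpha+\omega^{j+1}$. Choose $\beta\in[\alpha,\lambda)$ so that the steps in $[\beta,\lambda)$ lower only blocks in $\mathcal C(\lambda)$. Put $\mu=\beta+\omega^j<\lambda$. Then $\mathcal C(\mu)\subseteq\mathcal C(\lambda)$, and $|\mathcal C(\mu)|\ge j$ by induction. If the two sets were equal, Lemma 3 would give $V_\lambda=V_\mu$, although step $\mu$ changes a value. This proves the claim.

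There are at most $n$ blocks, so $\mathcal C(\omega^n)$ contains all of them. Apply Lemma 3 with $V'=V^*$. $\square$

**Theorem 5.** *Over GSSPs with $n$ non-goal states and a proper policy at every state, and over monotone heuristics, the largest closure time of FRET is exactly $\omega^n$.*

*Proof.* If FRET stops before stage $\omega^n$, its value at $s_0$ is optimal by Lemma 1(c). Otherwise every round eliminates a trap, and Lemma 4 applies. Theorem 2 gives the matching lower bound. $\square$

**Finite Precision.** An implementation would regard an action as greedy when its Q-value is within some tolerance $\delta$ of the best. On the gambler's ruin problem this forces termination, but only after a long run. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 6.** *Let $n\ge2$, and exchange $\top$ and $\bot$ in $R_n$. With the trivial heuristic and tolerance $\delta=2^{-n}$, FRET performs at least $F_{n-1}$ rounds.*

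*Proof.* Each round now lowers the least $k$ with $\sigma_k>\delta$. Suppose that $0\le L<k$, that $\sigma_1,\dots,\sigma_{k-1}\le\delta$, and that $\sigma_k>2^L\delta$. We claim that at least $F_{L+1}$ rounds pass before $\sigma_1,\dots,\sigma_k$ are all at most $\delta$.

This is clear for $L\le1$. For $L\ge2$, the first round makes $\sigma_{k-1}>2^{L-1}\delta$. By induction, at least $F_L$ further rounds pass before the first $k-1$ slacks are all at most $\delta$. The first of these rounds makes $\sigma_k>2^{L-2}\delta$, and none of them lowers $k$. By induction again, at least $F_{L-1}$ more rounds follow.

Initially $\sigma_n=\frac12$ and the other slacks are 0. Take $k=n$ and $L=n-2$. $\square$

By comparison, once the wait actions are removed, value iteration reaches error $\delta$ in $O(n^3)$ sweeps, because the walk is absorbed in $O(n^2)$ expected steps.

## FRET and Counter Machines

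One might hope to restore the convergence theorem by describing the instances on which it holds. We now show that no effective description exists. The proof passes through a simple model of computation.

**Definition** A *halving system* has finitely many *registers* $j$, each holding a number $u_j$ that starts at 1. It also has finitely many *rules*, each a linear form $\Phi(u)=\sum_j\Phi_ju_j$ with nonnegative rational coefficients. In each step the rule of largest value *fires*, halving every register that has a positive coefficient in it.

In the MDP, rules will be actions at $s_0$ and registers will be traps. The difficulty is that a rule cannot read a register without halving it, and nothing can increase a register.

A *two-counter machine* has counters $K_1,K_2$, initially 0, and a finite set $I$ of labels with a start label $\ell_0$. Each label carries one of four instructions:

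- halt;
- go to $\ell'$;
- increment $K_i$ and go to $\ell'$;
- if $K_i=0$ go to $\ell'$, and otherwise decrement $K_i$ and go to $\ell''$.

Halting is undecidable (Minsky 1967). By inserting go-to instructions, we may assume that two increments never occur in a row.

**Lemma 7.** *From such a machine one can compute a halving system, with some rules marked as halting, that has the following properties. The coefficients of each rule sum to less than 5. The largest rule is unique at every step. A halting rule fires at step $t$ exactly when the machine is at a halt instruction after $t$ steps.*

*Proof.* Treat a halt instruction as a go-to to its own label, and mark its rules as halting.

*Registers.* Counter $i$ uses two registers, whose contents we call $X_i$ and $Y_i$. The current label is stored in two *banks* of registers $c_{\ell,b}$, for $\ell\in I$ and $b\in\{0,1\}$. Let $C_{\ell,b}$ be the content of $c_{\ell,b}$ multiplied by a fixed weight. The weight is 4 for $c_{\ell_0,0}$, 2 for the rest of bank 0, and 3 throughout bank 1.

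*Rules.* Put $\theta=1/(8|I|)$. For each label $\ell$, each bank $b$, and each branch of the instruction at $\ell$, with target label $\ell'$, introduce the rule

$$C_{\ell,b}+\theta\Big(\sum_{m\ne\ell'}C_{m,1-b}+D_1+D_2\Big). \tag{1}$$

The term $D_i$ depends on what the branch does with counter $i$:

| Branch | $D_i$ |
|---|---|
| does not involve $K_i$ | $X_i+Y_i$ |
| increments $K_i$ | $Y_i$ |
| finds $K_i=0$ | $X_i+3Y_i$ |
| decrements $K_i$ | $3X_i$ |

The coefficients of a rule sum to at most $4+\theta(4|I|+2)<5$.

*Invariant.* Suppose that after $t$ steps the machine is at label $\ell$ with counters $K_1,K_2$. Let $k=\lfloor t/2\rfloor$ and $b=t\bmod 2$. We show by induction that the rules fired so far correspond to the branches the machine has taken, that $X_i=2^{K_i}Y_i$, and that the numbers $2^kC_{\cdot,\cdot}$ are as follows:

| | $c_{\ell,b}$ | rest of bank $b$ | all of bank $1-b$ |
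|---|---|---|---|
| $t$ even | 4 | 2 | 3 |
| $t$ odd | 3 | 3/2 | 2 |

This holds at $t=0$. Assume it at $t$. Every step other than an increment has halved $X_i$, and at least $k$ of the first $t$ steps were not increments. Hence $Y_i\le X_i\le2^{-k}$.

In every rule, the second term of (1) is therefore at most $\theta(4|I|+2)2^{-k}<2^{-k}$. By the table, $C_{\ell,b}$ exceeds every other first term by at least $2^{-k}$. So a largest rule belongs to $(\ell,b)$.

If the instruction at $\ell$ is not a test, there is only one such rule. If it tests $K_i$, there are two. Their sums over bank $1-b$ agree, because each omits one of that bank's equal terms. The decrement rule minus the zero rule is thus

$$\theta(2X_i-3Y_i)=\theta\,(2^{K_i+1}-3)\,Y_i.$$

This is negative if $K_i=0$ and positive otherwise, so the correct rule is the unique largest.

Firing it doubles $X_i/Y_i$ on an increment, halves the ratio on a decrement, and otherwise preserves it. It also halves $c_{\ell,b}$ and every register of bank $1-b$ except $c_{\ell',1-b}$. This turns one row of the table into the other, taking into account that $k$ increases by 1 when $t$ is odd. $\square$

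**Theorem 8.** *Fix a rational $\varepsilon\in(0,\frac12)$. From a two-counter machine one can compute a MAXPROB MDP whose only cycles are self-loops, with $V^*(s_0)=\varepsilon$, on which FRET behaves as follows from the trivial heuristic.*

- *If the machine halts after $T$ steps, FRET stops with the optimal value and action at $s_0$, after a finite number of rounds greater than $T$.*
- *Otherwise $V_t(s_0)>1-\varepsilon$ for every finite $t$, and FRET does not stop in finitely many rounds.*

*Proof.* Put $\eta=\varepsilon/3$ and $f=1-\eta$. The non-terminal states are $s_0$, a state $z$, the registers of Lemma 7, and one extra register $p$. The *$z$-lottery* leads to $z$ with probability $f$ and to $\bot$ otherwise. The actions are these.

- In $z$, the agent may wait or play lottery $\eta$.
- In a register, it may wait or *exit*. Exiting stays in place with probability $\frac12$ and otherwise plays the $z$-lottery.
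- In $s_0$, the action *safe* plays lottery $3\eta$.
- In $s_0$ there is also an action for each rule $\Phi$. It leads to $p$ with probability $1-\eta$ and to each other register $j$ with probability $\eta\Phi_j/5$. With the remaining probability, which is positive, it plays the $z$-lottery if $\Phi$ is halting and lottery $f$ otherwise.

We have $V^*(z)=\eta$, and every register has optimal value $f\eta$. Each rule action is thus worth less than $2\eta$, and $V^*(s_0)=3\eta=\varepsilon$.

Backups can change only $V(s_0)$, which occurs in no Q-value. While $V(z)=1$, the $z$-lottery and lottery $f$ are both worth $f$. Write the value of register $j$ as $f+\eta u_j$, so that initially $u_j=1$. Then

$$Q^V(j,\text{exit})=f+\eta u_j/2,\qquad Q^V(s_0,\Phi)=f+\eta(1-\eta)u_p+\tfrac{\eta^2}{5}\,\Phi(u).$$

Waiting is the only greedy action in a register and in $z$. Since $3\eta<f$, the only greedy action at $s_0$ is the largest rule. If that rule is not halting, the traps are $p$ and the registers with a positive coefficient in it. Eliminating them halves their $u_j$, so each round performs one step of the halving system.

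If the machine never halts, $z$ never enters $G^V$. Every round finds a trap, and $V_t(s_0)>f>1-\varepsilon$ throughout.

If the machine halts after $T$ steps, a halting rule is greedy after $T$ rounds. Then $\{z\}$ is a trap, and $V(z)$ becomes $\eta$. In every later round in which a rule action is greedy, $\{p\}$ is a trap and the positive difference $V(p)-f\eta$ is halved. Every rule action has Q-value at most $V(p)+\eta$, which is below $3\eta$ once $V(p)<2\eta$. So after finitely many rounds *safe* is the only greedy action, and FRET stops with $V(s_0)=3\eta$. $\square$

**Corollary 9.** *For FRET with exact arithmetic and the trivial heuristic on MAXPROB MDPs, it is undecidable whether FRET stops in finitely many rounds, and whether $V_t(s_0)\to V^*(s_0)$. On the instances where it stops, no computable function of the input size bounds the number of rounds.*

*Proof.* By Theorem 8, either decision procedure would decide halting. So would a computable bound, since it would bound the running time of every halting machine. $\square$

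## FRET and Other Revision Operators

The results so far concern one update rule. We now allow any update that lowers values and preserves monotonicity, and restrict only the set of states it changes. Such an update may solve a linear program, remember the whole run, or know $V^*$. Monotonicity is what rules out simply writing down $V^*(s_0)$: the value function has to certify its own admissibility.

**Definition** A step from $V$ is *graph-confined* if it changes only states of $G^V$. It is *policy-confined* if there is a deterministic greedy policy such that the step changes only blocks which that policy can reach from $s_0$. A descent has either property if all its steps do. The policy may differ from step to step.

The second notion corresponds to working with a single greedy policy, as in the FRET-$\pi$ variant of Steinmetz, Hoffmann, and Buffet (2016).

**Replacing Eliminate-Traps.** The first result says that no graph-confined operator can be alternated successfully with Find-and-Revise.

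**Theorem 10.** *For each $\eta\in(0,\frac12)$ there is a MAXPROB MDP with three non-terminal states and $V^*(s_0)<\eta$ that has the following property. Start FRET from the trivial heuristic and replace Eliminate-Traps by arbitrary graph-confined steps. Then $V_t(s_0)>1-\eta$ for every finite $t$.*

*Proof.* Take $f=1-\eta$, the state $z$, and the $z$-lottery as above. In $s_0$ the agent may wait or move to a state $x$. The only action of $x$ returns to $s_0$ with probability $\frac12$ and otherwise plays the $z$-lottery. Thus $V^*(s_0)=f\eta$.

We show that $V(z)=1$ and $V(s_0)>f$ persist. Backups change neither value, because both states can wait. Monotonicity gives $V(x)\ge(V(s_0)+f)/2>f$.

If the move to $x$ were greedy when Find-and-Revise ends, we would have $V(s_0)=V(x)=(V(s_0)+f)/2$, contradicting $V(s_0)>f$. So $G^V$ contains only $s_0$ at that moment. The next step can lower $V(s_0)$ no further than $V(x)>f$. $\square$

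**Revising One Policy at a Time.** We now drop Find-and-Revise as well and allow complete freedom in scheduling.

**Theorem 11.** *For each $k\ge1$ there is a MAXPROB MDP with $3k$ non-terminal states on which every policy-confined descent from the trivial heuristic needs at least $\omega^k$ steps to reach $V^*(s_0)$. Conversely, every GSSP with a proper policy at each state has, from each monotone heuristic, a policy-confined descent with closure time at most $\omega^n$.*

*Proof.* For the second statement, suppose $V(s_0)>V^*(s_0)$. By Lemma 1(c), either a backup lowers some state of $G^V$, or there is a trap to eliminate. Perform one such operation. It is full, and it is policy-confined because a simple path in $G^V$ extends to a deterministic greedy policy. Lemma 4 gives the bound.

For the first statement, build $k$ levels. Level $i$ has a hub $h_i$ and two states $l_i,r_i$, and $s_0=h_1$. Every state can wait. The hub has one action leading to $l_i$ and one leading to $r_i$. Each of $l_i,r_i$ has an action leading to $h_i$ or $h_{i+1}$ with equal probability. Here $h_{k+1}$ stands for lottery $\frac12$, and we set $V(h_{k+1})=\frac12$.

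All blocks are singletons, and $V^*=\frac12$ at every non-terminal state. Monotonicity says that

$$V(h_i)\ \ge\ V(y)\ \ge\ \tfrac12\big(V(h_i)+V(h_{i+1})\big)\qquad\text{for }y\in\{l_i,r_i\}. \tag{2}$$

In particular, $V(h_i)\ge V(h_{i+1})$. Call level $i$ *flat* if equality holds. We use two facts.

(A) *If level $i$ is not flat, no later level meets $G^V$.* Every state can wait, so greedy actions have zero slack. A greedy path to $h_{i+1}$ therefore makes both inequalities in (2) tight for some $y$.

(B) *If level $i$ is flat after a step, then it was flat before the step, and the step did not lower $h_{i+1}$.* A deterministic policy reaches at most one of $l_i,r_i$. A step from $V$ to $V'$ therefore leaves one of them, say $y$, unchanged. By (2),

$$V'(h_i)\ge V(y)\ge\tfrac12\big(V(h_i)+V(h_{i+1})\big)\ge V(h_{i+1})\ge V'(h_{i+1}).$$

Flatness under $V'$ forces equality throughout, which proves (B).

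We claim that if level $i$ is not flat at stage $\alpha$ and next becomes flat at stage $\beta$, then $\beta\ge\alpha+\omega^i$. By (A), $V(h_{i+1})$ is constant on $[\alpha,\beta]$. Hence $V_\gamma(h_i)>V_\beta(h_i)$ for all $\gamma\in[\alpha,\beta)$. By (B), $\beta$ is a limit ordinal. So infinitely many steps $\gamma_1<\gamma_2<\cdots$ in $[\alpha,\beta)$ lower $h_i$. This proves the claim for $i=1$.

For $i>1$, level $i-1$ is not flat at stage $\gamma_j+1$, by (B), and it is flat at stage $\gamma_{j+1}$, by (A). By induction, $\gamma_{j+1}\ge\gamma_j+\omega^{i-1}$ for every $j$. Thus $\beta\ge\alpha+\omega^i$.

Level $k$ is not flat initially, and $V(h_1)=\frac12$ forces it to be flat. The claim with $i=k$ completes the proof. $\square$

Collapsing removes this transfinite behavior, but it does not make policy-confined descents short. Take a single level without wait actions, in which $l_1$ and $r_1$ return to $h_1$ with probability $1-\kappa$ and otherwise play lottery $\frac12$. There is nothing to collapse. The argument for (B) still gives $V_t(h_1)-\frac12\ge\frac12(1-\kappa)^t$, so halving the error takes at least $1/(2\kappa)$ steps.

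**Revising the Whole Greedy Graph.** Theorem 10 relies on the alternation with Find-and-Revise, and Theorem 11 relies on the restriction to one policy. If both are dropped, short descents exist. The idea is to lower values little enough that ties keep every revised state in the greedy graph.

**Theorem 12.** *Every GSSP with a proper policy at each state has, from each monotone heuristic $V_0$, a graph-confined descent with closure time at most $n$. The bound is tight.*

*Proof.* Let $P$ be the set of monotone functions $V\le V_0$. It is compact. For $V\in P$, define

- $L(V)=\{s:V(s)<V_0(s)\}$, the set of lowered states;
- $U(V)$, the set of states reachable from $s_0$ by zero-slack actions, all of which lie in $G^V$;
- $V^{+\epsilon}=\min(V_0,V+\epsilon)$, which belongs to $P$ for every $\epsilon>0$.

Call $V$ *lean* if $L(V)\subseteq U(V)$.

*Producing lean functions.* Let $W\in P$ and $\tau\ge W(s_0)$. Let $W'$ maximize $\sum_sW'(s)$ subject to

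$$W'\in P,\qquad W'\ge W,\qquad W'(s_0)\le\tau. \tag{3}$$

We claim that $W'$ is lean. If it is not, replace it by $W'^{+\epsilon}$ outside $U(W')$. This increases the sum and leaves the value at $s_0$ unchanged.

The new function is monotone for small $\epsilon$. Outside $U(W')$ the required inequalities hold because it equals $W'^{+\epsilon}$ there and is at most $W'^{+\epsilon}$ everywhere. Inside $U(W')$, zero-slack actions have all their successors in $U(W')$ and are unaffected, while positive slacks stay positive. This contradicts maximality.

*Building the descent backwards.* Taking $W=V^*$ and $\tau=V^*(s_0)$ in (3) gives a lean function with the optimal value at $s_0$. It suffices to show that for every lean $V\ne V_0$ there is a $W\in P$ with

$$W\ge V,\qquad L(W)\subsetneq L(V)\subseteq U(W). \tag{4}$$

Such a $W$ is lean. It agrees with $V$ outside $L(V)$, so the step from $W$ to $V$ is graph-confined. Repeating the construction reaches $V_0$ after at most $n$ applications.

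To prove (4), let $K=\{W\in P: W\ge V,\ L(V)\subseteq U(W)\}$. This set contains $V$. It is compact, because zero slack is a closed condition and there are finitely many sets of actions. Let $W$ maximize $\sum_sW(s)$ over $K$. Then $L(W)\subseteq L(V)$. Suppose that equality holds.

Apply (3) with $\tau=W(s_0)+\epsilon$ to obtain a lean $W'$. Since $W^{+\epsilon}$ satisfies (3) and $L(W)\ne\emptyset$, the sum of $W'$ exceeds that of $W$. Put $d=W'-W\ge0$. For each action with zero slack under $W$, monotonicity of $W'$ gives

$$d(s)\ge\sum_{s'}\mathcal T(s,a,s')\,d(s').$$

Following simple paths from $s_0$, we get $d\le\epsilon/p_{\min}^{\,n}$ on $U(W)$, where $p_{\min}$ is the least positive transition probability. Because $L(W)\subseteq U(W)$, a small enough $\epsilon$ gives $L(W')=L(W)=L(V)$. Since $W'$ is lean, it lies in $K$, contradicting the choice of $W$. This proves (4).

*Tightness.* Take a path of $n$ states starting at $s_0$, each of which can wait or advance. Advancing from the last state plays lottery $\frac12$. Let $V_0$ decrease strictly along the path while staying above $\frac12$. No state after $s_0$ enters the greedy graph until its predecessor has been lowered. So the last state cannot be lowered before the $n$-th step, and until it is, $V(s_0)>\frac12$. $\square$

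Theorem 12 is an existence statement. Its proof uses the whole MDP and does not provide an efficient search algorithm.

## Conclusion

With a monotone heuristic and a proper policy at every state, collapsing lets each block be eliminated at most once. Without collapsing, FRET's worst case is exactly $\omega^n$ rounds, and its convergence to the optimal value is undecidable. Replacing trap elimination by another graph-confined operator does not restore convergence. Methods that revise one greedy policy at a time remain transfinite whatever monotonicity-preserving operator they use, whereas $n$ well-chosen revisions of the whole greedy graph suffice.

Two questions remain open. The best exponent for policy-confined descents lies between about $n/3$ and $n$. We also do not know whether descents as short as those of Theorem 12 can be found using only the states that the search has already expanded.
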